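# How Accurate Must Each Batch Be? Sharp Tolerances for Sequential Generative Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative posterior sampler can process a long dataset in $K$ batches, with each approximate posterior serving as the prior for the next batch. We determine how small the error of one update must be for the final output to agree with the full posterior. The answer depends on calibration: whether an update, averaged over its own simulations, returns its prior. Without calibration, the worst-case tolerance is $1/K$, in units of the final posterior width. With calibration, the tolerance for root-mean-square Wasserstein-1 error is $K^{-1/2}$ in dimension $d=1$, $(K\log\log K)^{-1/2}/\log K$ for $d=2$, and $K^{-d/(d+2)}$ for $d\ge3$. For Wasserstein-$p$ error, the square-root law holds exactly when $p>2d/(d+2)$. These tolerances are necessary and sufficient in every model satisfying three standard regularity conditions, except at the critical exponent, where we prove necessity for the Gaussian location model. We also give a refinement that enforces exact calibration with finitely many extra simulations.

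**Keywords:** Calibration, Error Accumulation, Generative Adversarial Networks, Likelihood-free Bayesian Inference, Sequential Updating

## 1. Batches and Beyond

A convenient feature of Bayesian inference is that data can be absorbed in pieces. This matters for neural samplers, whose cost grows with the length of their input. Once the updates are approximate, however, each one inherits the mistakes of its predecessors.

Wang and Ročková (2026) introduced B-GAN, a conditional generator trained on simulated parameter-data pairs. For large iid samples, they propose training it batch by batch, drawing each reference table from the previous output. This version gave the most concentrated posteriors in two of their queuing experiments and failed in the third. They suggest accumulated error as a possible cause, and their theory does not cover the recursion. We ask: *how accurate must each of the $K$ updates be, and accurate in what sense?*

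Recycling approximate posteriors is an established practice (Broderick et al., 2013). In filtering, old errors fade when the hidden state mixes (Boyen and Koller, 1998), but a static parameter does not mix. For particle approximations of a static parameter, Chopin (2004) found variances that grow at dimension-dependent polynomial rates. The closest general analysis is that of Wang and Gorodetsky (2025), who build on the stability theory of Sprungk (2020). Their bounds hold for each dataset and are linear in the one-step errors, with Lipschitz factors that depend on marginal likelihoods. Bernstein–von Mises theorems are available for particular online algorithms (Lee et al., 2025, 2026), and Ohn (2026) studies prediction with approximate online posteriors. We are not aware of earlier matching necessary and sufficient conditions on one-step Wasserstein errors.

Our analysis uses a feature of B-GAN: each update is trained for all possible batches, so it defines a joint law of parameter and batch. The data marginal of this law is correct by construction. The parameter marginal need not be. Checking it is a familiar diagnostic (Geweke, 2004; Talts et al., 2018). When it is correct, the successive approximations form a martingale under their own predictions. Martingale conditions, and summable departures from them, also underlie predictive approaches to inference (Fong et al., 2023; Battiston and Cappello, 2025).

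We show that errors in the parameter marginal must be $o(1/K)$, while the remaining error can be much larger. We find its exact tolerance, which has a phase transition in the dimension. The cause is a local form of mode collapse that leaves both marginals intact.

Section 2 defines the recursion and its two errors. Section 3 shows how to remove the marginal error. Section 4 gives the tolerances, and Section 5 discusses their scope. Proofs are in the appendices.

## 2. Batched Adversarial Bayes

### 2.1 The Recursion

Let $\pi$ be a prior on an open set $\Theta\subset\mathbb R^d$. Given $\theta$, we observe $n=KB$ iid variables with a jointly measurable density $f_\theta$ on a standard Borel space. They are split into $K$ batches of size $B$.

Let $X_k$ denote the $k$-th batch together with an independent uniform seed, which supplies all simulation and training randomness at step $k$. We write $P_\theta$ for the law of $X_k$ and $\pi_k$ for the exact posterior given $X_{1:k}$. The symbols $\mathbb E$ and $\Pr$ refer to the true joint law, with $\theta\sim\pi$.

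**Definition 1 (Recursion).** A *recursion* is a sequence of probability kernels $q_k=q_k(\cdot\mid X_{1:k})$ on $\Theta$, with $q_0=\pi$. Given $X_{1:k-1}$, set
$$
m_k=\int P_\theta\,q_{k-1}(d\theta),\qquad b_k(d\theta\mid x)=\frac{P_\theta(x)\,q_{k-1}(d\theta)}{m_k(x)},\qquad \bar q_k=\int q_k\,dm_k .
$$

Here $m_k$ is the law of a batch in the $k$-th reference table, $b_k$ is the target of the $k$-th generator, and $\bar q_k$ is the parameter marginal of the generated pairs.

### 2.2 Two Kinds of Error

We measure distances on the scale of the final posterior. Let $W_p$ be the Wasserstein distance of order $p$ for the metric $\min\{1,\sqrt n\,|\theta-\theta'|\}$. Throughout, $1\le p\le r\le2$.

**Definition 2 (Accuracy).** A recursion has *update errors* $\varepsilon_k$ and *marginal errors* $\delta_k$ if, for almost every past,
$$
\int W_p^r(q_k,b_k)\,dm_k\le\varepsilon_k^r,\qquad W_1(\bar q_k,q_{k-1})\le\delta_k. \tag{1}
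$$
It is *calibrated* if $\bar q_k=q_{k-1}$ for all $k$.

Since $\int b_k\,dm_k=q_{k-1}$, convexity allows us to take $\delta_k\le\varepsilon_k$. The population B-GAN loss, with critics Lipschitz in $\theta$ and unrestricted in the data, controls the case $p=r=1$. Larger $r$ penalizes errors concentrated on rare batches or seeds.

Our object of study is the worst-case final error
$$
\mathcal R_K(\varepsilon,\delta)=\sup\ \mathbb E\,W_1(q_K,\pi_K),
$$
where the supremum is over recursions with $\varepsilon_k\equiv\varepsilon$ and $\delta_k\equiv\delta$.

**Example 1 (Toy Example).** Take $N(\theta,1)$ observations, a standard normal prior and $r=2$. Consider two recursions that are exact for $k\le K/2$.

The first shifts every later update by $\varepsilon/\sqrt n$. A fraction $(k+1/B)/(K+1/B)$ of the $k$-th shift survives to the end. The final mean is therefore displaced by at least $K\varepsilon/4$ units of $1/\sqrt n$.

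The second ignores each later batch independently with probability $a$. It is calibrated, and its update error is of order $\sqrt{a/K}$. Its output is the exact posterior given the retained batches, so its final error is $O(\sqrt a)$.

With update errors of order $K^{-3/4}$, the first recursion fails and the second succeeds. One might guess that calibrated errors always accumulate like $\sqrt K$. Section 4 shows when this is true.

## 3. Marginal Refinement

Calibration involves the intractable law $m_k$. It can nevertheless be enforced exactly by treating the observed batch symmetrically with simulated ones. We borrow this use of exchangeability from conformal prediction (Vovk et al., 2005).

Let $\mathsf d$ be $W_p$, or let it be the Hellinger distance $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ with $r=2$.

> **Algorithm 1: Batched B-GAN with Marginal Refinement**
>
> Set $q_0=\pi$. For $k=1,\dots,K$:
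>
> **Training.** Train a conditional sampler $G(\cdot\mid x)$ on a reference table with prior $q_{k-1}$.
>
> **Extra batches.** Simulate $M-1$ new batches from $m_k$. Shuffle them with the observed batch to obtain $X^{(1)},\dots,X^{(M)}$.
>
> **Refinement.** Find probability measures $g_1,\dots,g_M$ solving
> $$\min\ \sum_{i=1}^M\mathsf d^r\big(g_i,G(\cdot\mid X^{(i)})\big)\quad\text{subject to}\quad\frac1M\sum_{i=1}^M g_i=q_{k-1}. \tag{2}$$
>
> **Output.** Let $q_k$ be the measure $g_i$ attached to the observed batch.

When $\mathsf d=W_p$ and $r=p$, problem (2) is solved by passing the generator's output through an optimal transport kernel from $M^{-1}\sum_iG(\cdot\mid X^{(i)})$ to $q_{k-1}$.

**Proposition 1.** *Fix the past, and suppose that $G$ has update error $\varepsilon$ with respect to $\mathsf d$. Then the refined update is exactly calibrated for every $M$. Its update error is at most $2\varepsilon+\tau_M^{1/r}$, where $\tau_M\to0$ as $M\to\infty$ and*
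$$
\tau_M^2\le \frac1M\int\chi^2(b_k\,\|\,q_{k-1})\,dm_k .
$$

*Proof.* Appendix C.

## 4. Theory

We use the following conditions, with a constant $L\ge1$.

* **(A1)** $H(f_\theta,f_{\theta'})\le L|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$.
* **(A2)** For every $\ell$, some estimator $\hat\theta$ based on $\ell$ observations satisfies $\Pr(\sqrt\ell\,|\hat\theta-\theta|>t)\le Le^{-t^2/L}$ for all $t>0$.
* **(A3)** The densities $f_\theta$ are positive. The prior has a density whose square root, extended by zero, has a square-integrable weak gradient on $\mathbb R^d$.

Condition (A2) holds, for instance, when $\Theta$ is bounded and the Hellinger and Euclidean distances are equivalent (Le Cam, 1973; Birgé, 1983). The recursion does not need to know the estimator. Condition (A3) is used only for lower bounds.

Our first result is a finite-sample bound. It separates the marginal errors, the early update errors and the later update errors. The later errors are weighted by the number $N_i$ of cells, of side $w/\sqrt n$, that remain plausible at that stage.

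**Theorem 1.** *Assume (A1) and (A2). Fix $w\in(0,1]$ and an integer $1\le k_0\le K$. For each $i\ge0$ with $k_i=2^ik_0<K$, choose $\eta_i\in(0,1]$ and set*
$$
I_i=\{k:k_i<k\le\min(2k_i,K)\},\qquad N_i=\left(\frac{K\log(e/\eta_i)}{k_iw^2}\right)^{d/2}.
$$
*Every recursion satisfying (1) obeys $[\mathbb E\,W_1(q_K,\pi_K)]^2\le C\mathcal E$, where $C$ depends only on $d$ and $L$, and*
$$
\mathcal E=w^2+\sum_{k=1}^K\frac{\delta_k}{w}+\sum_{k\le k_0}\Big(\frac{\varepsilon_k}{w}\Big)^p+\sum_i\left[\eta_i+\Big(\frac{N_i}{\eta_i}\Big)^{r/p-1}\sum_{k\in I_i}\Big(\frac{\varepsilon_k}{w}\Big)^r\right].
$$

*Proof.* Section B.1.

**Remark 1.** In contrast to the bounds of Wang and Gorodetsky (2025), Theorem 1 averages over the data. In return, it contains no marginal likelihood factors and allows update errors to enter through powers larger than one. It requires neither bounded likelihoods nor a density for the generator.

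The next theorem is our main result. Define
$$
\varepsilon_K^*=\begin{cases}
K^{-1/r}, & r/p<1+2/d,\\[2pt]
(K\log\log K)^{-1/r}(\log K)^{-1/p}, & r/p=1+2/d,\\[2pt]
K^{-d/(p(d+2))}, & r/p>1+2/d.
\end{cases}
$$

**Theorem 2.** *Fix the model and prior. Let $K\to\infty$ with arbitrary batch sizes $B=B_K$, and let $0\le\delta\le\varepsilon$ depend on $K$.*

*(a) Under (A1) and (A2), we have $\mathcal R_K(\varepsilon,\delta)\to0$ whenever*
$$
\varepsilon=o(\varepsilon_K^*)\qquad\text{and}\qquad\delta=o(1/K). \tag{3}
$$

*(b) Under (A1)–(A3), condition (3) is also necessary if $r/p\ne1+2/d$.*

*(c) If $r/p=1+2/d$, condition (3) is necessary for $N(\theta,I_d)$ observations with a $N(0,I_d)$ prior.*

*Proof.* Sections B.2–B.4.

Setting $\delta=\varepsilon$ or $\delta=0$ gives the following tolerances.

| Error control | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| No calibration, any $p,r$ | $K^{-1}$ | $K^{-1}$ | $K^{-1}$ |
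| Calibrated, $p=r=1$ | $K^{-1}$ | $K^{-1}$ | $K^{-1}$ |
| Calibrated, $p=1,\ r=2$ | $K^{-1/2}$ | $\dfrac{1}{\sqrt{K\log\log K}\,\log K}$ | $K^{-d/(d+2)}$ |
| Calibrated, $p=r=2$ | $K^{-1/2}$ | $K^{-1/2}$ | $K^{-1/2}$ |

Neither calibration nor a stronger loss improves the tolerance on its own. Together they can give the square-root law, which for $r=2$ holds exactly when $p>2d/(d+2)$. Appendix A shows that calibrated Jensen–Shannon training also enjoys this law, without any of (A1)–(A3).

**Remark 2.** The exponent $d/(d+2)$ has a simple explanation. After $k$ batches, the posterior covers about $(K/k)^{d/2}$ cells of the final posterior width. A generator can collapse one cell onto a point drawn from that cell. This is calibrated and costs only about $(k/K)^{d/2}$ in $W_p^p$, but later Bayes updates cannot undo it. Near $k=K^{d/(d+2)}$ there are enough steps to collapse a fixed share of the plausible cells.

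All our counterexamples move mass by at most $1/\sqrt n$ per step. Theorem 2 is therefore unchanged if the truncation of the metric is dropped in (1).

## 5. Discussion

For batched B-GAN, an update accurate to $o(1/K)$ in mean Wasserstein-1 distance is always sufficient under (A1) and (A2). That loss alone cannot certify a larger tolerance. Combining the marginal refinement with a Wasserstein-2 or Jensen–Shannon criterion permits errors that are $o(K^{-1/2})$ in every dimension.

These are worst-case statements about recursions, averaged over the prior. They do not say that a particular optimizer makes the worst errors, and they do not diagnose the five-batch experiment of Wang and Ročková (2026). Proposition 1 assumes that (2) is solved exactly; any numerical violation of its constraint counts toward $\delta_k$. We have not proved necessity on the critical line for non-Gaussian models, nor found the exact rate at which the final error vanishes below the threshold.

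## Appendix A. Theory for Jensen–Shannon Updates

We identify measures with their densities and use $0/0=0$. Define
$$
\Phi(y,z)=\frac{2yz}{y+z},\qquad A(\mu,\nu)=\int\Phi(\mu,\nu),\qquad\Lambda(\mu,\nu)=\int\frac{(\mu-\nu)^2}{\mu+\nu}.
$$
Then $H^2\le\Lambda\le2H^2$. For probability measures, $\Lambda=2(1-A)$ and $d_{TV}\le H$.

The next lemma allows the two measures being compared to have different masses. With equal masses, iterating it gives the known chain rule for Hellinger distance up to a constant (Jayram, 2009; Foster et al., 2024).

**Lemma 1.** *Let $y,z\ge0$, let $P$ be a probability measure, and let $\nu$ have finite mass $z'$. Then*
$$
\Phi(y,z)-A(yP,\nu)\le8H^2(zP,\nu)+10|z-z'|.
$$

*Proof.* Write $\nu=z'Q$ with $Q$ a probability measure. Expanding the variance of $yP/(yP+z'Q)$ under the weight $yP+z'Q$ gives
$$
\Phi(y,z')-A(yP,z'Q)=2\Big(\frac{yz'}{y+z'}\Big)^2\int\frac{(P-Q)^2}{yP+z'Q}\le2\min(y,z')\Lambda(P,Q)\le4H^2(z'P,\nu).
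$$
If $yz'=0$, the left side is zero and the final bound still holds. To finish, use $|\Phi(y,z)-\Phi(y,z')|\le2|z-z'|$ and $H^2(z'P,\nu)\le2H^2(zP,\nu)+2|z-z'|$. ∎

**Theorem 3.** *Suppose that $\int H^2(q_k,b_k)\,dm_k\le\varepsilon_k^2$ and $\|\bar q_k-q_{k-1}\|_1\le\delta_k$ for almost every past. Then*
$$
\mathbb E\,d_{TV}^2(q_K,\pi_K)\le80\sum_{k=1}^K(\varepsilon_k^2+\delta_k).
$$

Since $H^2\le4\,\mathrm{JS}$ (Topsøe, 2000), the population Jensen–Shannon loss controls the first hypothesis.

*Proof.* Let $\mathbb P_k$ be the true law of $(\theta,X_{1:k})$, and let $\mathbb Q_k=q_k(d\theta)\prod_{l\le k}m_l(dx_l)$. Disintegrate with respect to $(\theta,x_{1:k-1})$ and apply Lemma 1 with $P=P_\theta$. Because $q_{k-1}(d\theta)P_\theta(dx)=b_k(d\theta\mid x)m_k(dx)$, integration gives
$$
A(\mathbb P_{k-1},\mathbb Q_{k-1})-A(\mathbb P_k,\mathbb Q_k)\le8\varepsilon_k^2+10\delta_k.
$$
Hence $H^2(\mathbb P_K,\mathbb Q_K)\le20\sum_k(\varepsilon_k^2+\delta_k)$. The Hellinger distance between the data marginals is at most that between the joint laws. The triangle inequality therefore gives $\mathbb E H^2(q_K,\pi_K)\le4H^2(\mathbb P_K,\mathbb Q_K)$. ∎

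## Appendix B. Proofs from Section 4

Throughout this appendix we replace $\theta$ by $\sqrt n\,\theta$. The metric becomes $\min\{1,|\theta-\theta'|\}$, and (A1) and (A2) give
$$
H^2(P_\theta,P_{\theta'})\le\frac{L^2|\theta-\theta'|^2}{K},\qquad \Pr\big(|\hat\theta_k-\theta|>t\sqrt{K/k}\big)\le Le^{-t^2/L}, \tag{4}
$$
where $\hat\theta_k$ uses the first $k$ batches. Positive constants $c,C$ may change from line to line and never depend on $K$ or $B$.

### B.1 Proof of Theorem 1

We round the parameter to a discrete label and follow the affinity $A$ between the true and generated laws of label and data. Labels that become implausible are discarded along the way.

**Step 1: Rounding.** Put $\chi(t)=\cos(\pi t/2)\mathbf 1\{|t|\le1\}$ and
$$
\psi_j(\theta)=\prod_{l=1}^d\chi(\theta_l/w-j_l)^2,\qquad j\in\mathbb Z^d.
$$
These functions sum to one, and $\psi_j(\theta)>0$ implies $|\theta-wj|\le w\sqrt d$. For probability measures $\mu,\nu$, we claim that
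$$
D_p(\mu,\nu):=\sum_j\frac{|\mu(\psi_j)-\nu(\psi_j)|^p}{(\mu(\psi_j)+\nu(\psi_j))^{p-1}}\le C\Big(\frac{W_p(\mu,\nu)}w\Big)^p. \tag{5}
$$

First take point masses at $\theta$ and $\theta'$. Each $\sqrt{\psi_j}$ is $C/w$-Lipschitz, and at most $2^d$ are nonzero at any point. Thus $\Lambda\le2H^2$ gives $D_2\le C\min\{1,|\theta-\theta'|/w\}^2$. Jensen's inequality gives $D_p\le2D_2^{p/2}$, which proves (5) for point masses. Each summand of $D_p$ is jointly convex, so integrating over a coupling proves (5) in general.

**Step 2: Comparison laws.** Ignore labels for which $\psi_j$ vanishes on $\Theta$. For every other label, choose $\theta^j\in\Theta$ with $\psi_j(\theta^j)>0$.

Given the true $\theta$, draw $J=j$ with probability $\psi_j(\theta)$, independently of the data. Let $\mathbb P$ be the law of $(J,X_{1:K})$. Define densities
$$
y_{k,j}=\pi(\psi_j)\prod_{l\le k}P_{\theta^j}(x_l),\qquad z_{k,j}=q_k(\psi_j)\prod_{l\le k}m_l(x_l).
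$$
Let $\mathbb P^\circ$ and $\mathbb Q$ be the laws with densities $y_{K,j}$ and $z_{K,j}$. By convexity, subadditivity of $H^2$ over products, and (4),
$$
H^2(\mathbb P,\mathbb P^\circ)\le4dL^2w^2. \tag{6}
$$

Set $u_i=\eta_i/N_i$ and
$$
S_i=\Big\{j:|wj-\hat\theta_{k_i}|\le\sqrt{LK\log(e/\eta_i)/k_i}+w\sqrt d\Big\}.
$$
Then $u_i|S_i|\le C\eta_i$. By (4), $\mathbb P(J\notin S_i)\le L\eta_i$. Every event $F$ satisfies $\mathbb P^\circ(F)\le2\mathbb P(F)+2H^2(\mathbb P,\mathbb P^\circ)$, so
$$
\mathbb P^\circ(J\notin S_i\text{ for some }i)\le C\Big(w^2+\sum_i\eta_i\Big). \tag{7}
$$

Discard label $j$ at the first time $k$ when either of the following occurs:

* (i) $k=k_i$ and $j\notin S_i$;
* (ii) $k\in I_i$ and $q_k(\psi_j)<u_i$.

Let $\alpha_{k,j}$ indicate that $j$ has not been discarded by time $k$. A label present during block $I_i$ belongs to $S_i$, and it can be discarded only once. Thus, for every data sequence,
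$$
\sum_{k\in I_i}\sum_j\alpha_{k-1,j}\,u_i\mathbf 1\{q_k(\psi_j)<u_i\}\le u_i|S_i|\le C\eta_i. \tag{8}
$$

Define
$$
V_k=\sum_j\int\alpha_{k,j}\Phi(y_{k,j},z_{k,j}),\qquad V_k^-=\sum_j\int\alpha_{k-1,j}\Phi(y_{k,j},z_{k,j}).
$$
We have $V_0=1$ and $V_K\le A(\mathbb P^\circ,\mathbb Q)$.

**Step 3: Loss from updating.** Since $b_k(\psi_j)m_k=\int\psi_j(\theta)P_\theta\,q_{k-1}(d\theta)$, convexity and (4) give
$$
H^2\big(q_{k-1}(\psi_j)P_{\theta^j},\,b_k(\psi_j)m_k\big)\le Cq_{k-1}(\psi_j)\,w^2/K.
$$
Write
$$
\Delta_{k,j}=|q_k(\psi_j)-b_k(\psi_j)|,\qquad s_{k,j}=q_k(\psi_j)+b_k(\psi_j),\qquad e_{k,j}=\Delta_{k,j}^p/s_{k,j}^{p-1}.
$$
Apply Lemma 1 at each $(j,x_{1:k-1})$. The triangle inequality for $H$, the bound $H^2\le\Lambda$, and (5) with $p=1$ for the difference of masses yield
$$
V_{k-1}-V_k^-\le\frac{Cw^2}K+\frac{C\delta_k}w+16\,E_{\mathbb Q}\sum_j\alpha_{k-1,j}\frac{\Delta_{k,j}^2}{s_{k,j}}. \tag{9}
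$$

For $k\le k_0$, use $\Delta_{k,j}^2/s_{k,j}\le e_{k,j}$. By (1), (5) and $p\le r$, the expectation in (9) is at most $C(\varepsilon_k/w)^p$.

For $k\in I_i$, we use instead
$$
\frac{\Delta_{k,j}^2}{s_{k,j}}\le u_i^{1-r/p}e_{k,j}^{r/p}+u_i\mathbf 1\{q_k(\psi_j)<u_i\}. \tag{10}
$$
To check this, drop the subscripts $k,j$. If $s\ge u_i$, then $\Delta^2/s\le\Delta^r/s^{r-1}=s^{1-r/p}e^{r/p}\le u_i^{1-r/p}e^{r/p}$. If $s<u_i$, then $\Delta^2/s<u_i$ and the indicator equals one.

Now $\sum_je_{k,j}^{r/p}\le D_p(q_k,b_k)^{r/p}$, whose expectation is at most $C(\varepsilon_k/w)^r$. The indicator terms in (10) are controlled by (8). Summing (9) gives $\sum_k(V_{k-1}-V_k^-)\le C\mathcal E$.

**Step 4: Loss from discarding.** We have $\Phi(y,z)\le2\min(y,z)$. For discards of type (i), use the bound $2y$. The corresponding events in $(J,X_{1:K})$ are disjoint, so their total cost is at most twice the left side of (7). For type (ii), use the bound $2z$ and (8). This proves $\sum_k(V_k^--V_k)\le C\mathcal E$.

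Consequently $1-A(\mathbb P^\circ,\mathbb Q)\le C\mathcal E$. Together with (6), this gives $\|\mathbb P-\mathbb Q\|_1\le C\sqrt{\mathcal E}$. Passing from joint to conditional laws,
$$
\mathbb E\sum_j|q_K(\psi_j)-\pi_K(\psi_j)|\le2\|\mathbb P-\mathbb Q\|_1\le C\sqrt{\mathcal E}.
$$
Rounding moves a point by at most $w\sqrt d$, and the metric is bounded by one. Therefore $\mathbb EW_1(q_K,\pi_K)\le2w\sqrt d+C\sqrt{\mathcal E}\le C\sqrt{\mathcal E}$. ∎

### B.2 Proof of Theorem 2(a)

Put $\gamma=r/p-1\in[0,1]$ and $\kappa=d\gamma/2$. Fix $w,\eta\in(0,1)$. Up to a factor depending on $w$, the update errors contribute to $\mathcal E$ at most
$$
k_0\varepsilon^p+\varepsilon^r\sum_ik_i(K/k_i)^\kappa\,\eta_i^{-\gamma}\log^\kappa(e/\eta_i). \tag{11}
$$

* If $\kappa<1$, take $k_0=1$ and $\eta_i=\eta(k_i/K)^{(1-\kappa)/2}$. The terms decay geometrically from the last block, apart from logarithmic factors. Thus (11) is $O(\varepsilon^p+K\varepsilon^r)$.
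* If $\kappa=1$, take $k_0=1$ and $\eta_i=\eta/\log K$. There are $O(\log K)$ equal terms. Thus (11) is $O(\varepsilon^p+K\varepsilon^r(\log K)^{r/p}\log\log K)$.
* If $\kappa>1$, take $k_0=\lceil K^{d/(d+2)}\rceil$ and $\eta_i=\eta(k_0/k_i)^{(\kappa-1)/2}$. The terms now decay from the first block. Since $(K/k_0)^{d/2}\le k_0$, (11) is $O(k_0\varepsilon^p+(k_0\varepsilon^p)^{r/p})$.

In each case $\sum_i\eta_i\le C\eta$, and (3) makes both (11) and $K\delta$ vanish. Hence $\limsup\mathcal R_K^2\le C(w^2+\eta)$. Let $w,\eta\to0$. ∎

### B.3 Proof of Theorem 2(b)

By monotonicity, it suffices to prove that for every $c_0>0$,
$$
\liminf_K\mathcal R_K(c_0/K,c_0/K)>0\qquad\text{and}\qquad\liminf_K\mathcal R_K(c_0\varepsilon_K^*,0)>0. \tag{12}
$$

**Marginal drift.** Put $\delta=c_0/K$ and tile $\mathbb R^d$ by unit cubes. On each cube whose closure lies in $\Theta$, let $T$ contract toward the center by the factor $1-\delta/\sqrt d$. Elsewhere let $T$ be the identity. Let $q_k$ be the image of $b_k$ under $T$. Both errors are at most $\delta$.

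Bayes updates do not enlarge supports, so $q_K$ is concentrated on $T^K(\Theta)$. In this set each contracted cube has been scaled by a factor of at most $e^{-c_0/\sqrt d}$. The function $\varphi=\min\{1,\operatorname{dist}(\cdot,T^K(\Theta))\}$ therefore exceeds a positive constant on a fixed shell in every such cube.

In the original coordinates the cubes shrink, while the prior is a fixed density on an open set. The total prior mass of these shells thus converges to their relative volume. It follows that
$$
\mathbb EW_1(q_K,\pi_K)\ge\mathbb E[\pi_K(\varphi)-q_K(\varphi)]=\pi(\varphi)\ge c
$$
for large $K$. This proves the first part of (12), for all $p$ and $r$.

**Posterior smoothness.** Let $\mathcal J_k=\|\nabla\sqrt{\pi_k}\|_2^2$. Put $F(\theta,x)=[\pi(\theta)P_\theta^{\otimes k}(x)]^{1/2}$, extended by zero outside $\Theta$. By (A3) and (4),
$$
\|F(\cdot+h,\cdot)-F\|_2\le C|h|/\sqrt n+L|h|\sqrt{k/K}\le C|h|\sqrt{k/K}.
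$$
The characterization of Sobolev functions by difference quotients, and $d_{TV}\le H$, give
$$
\mathbb E\mathcal J_k\le Ck/K,\qquad d_{TV}\big(\pi_k,\pi_k(\cdot-h)\big)\le|h|\sqrt{\mathcal J_k}. \tag{13}
$$
The Gagliardo–Nirenberg inequality states that $\int|g|^{2+4/d}\le C\|\nabla g\|_2^2\|g\|_2^{4/d}$ on $\mathbb R^d$ (Nirenberg, 1959). Taking $g=\sqrt{\pi_k}$ yields
$$
\mathbb E\int\pi_k^{1+2/d}\le Ck/K. \tag{14}
$$

**Local collapse.** Now tile $\mathbb R^d$ by cubes of side $s\le1/\sqrt d$, and let $\Gamma_\theta$ be the cube containing $\theta$. Call a cube *even* if its first grid index is even. Call step $k$ *balanced* if the even cubes have total $\pi_k$-mass in $[1/3,2/3]$.

A shift by $s$ along the first axis exchanges even and odd cubes. By (13) and Markov's inequality, we can fix $s$ so that each step is balanced with probability at least $0.9$.

To *collapse* a cube $\Gamma$ at step $k$, use the seed to draw a fresh point from $b_k(\cdot\mid\Gamma)$, and move all the $b_k$-mass of $\Gamma$ to that point. A *collapsing recursion* either sets $q_k=b_k$ or collapses one even cube that has not been collapsed before.

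**Lemma 2.** *A collapsing recursion is calibrated. Collapsing $\Gamma$ at a balanced step gives $W_p^p(q_k,b_k)\le3\pi_k(\Gamma)$. Moreover, for $0<\eta\le s^2$,*
$$
\mathbb EW_1(q_K,\pi_K)\ge\eta\big[\Pr(\Gamma_\theta\text{ is collapsed})-C\sqrt\eta\big].
$$

*Proof.* Averaging over the new atom restores $b_k$, which proves calibration.

By induction, $b_k$ is a constant multiple of $\pi_k$ outside the previously collapsed cubes. Odd cubes are never collapsed, so at a balanced step this constant is at most 3. This proves the second claim.

For the last claim, let $\varphi$ be the distance to the support of $q_K$, truncated at one. Let $U$ be the set of points within $\eta$ of a grid hyperplane or of an atom created by a collapse. Then $\varphi\ge\eta$ on collapsed cubes outside $U$.

Put $t=\sqrt\eta\le s$. Each grid cube contains at most one atom, so $U$ occupies a fraction at most $C\eta/t$ of any axis-parallel cube of side $t$. Compare $\pi_K$ with its convolution with the uniform law on $[0,t]^d$. By (13),
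$$
\mathbb E\pi_K(U)\le C\eta/t+Ct\le C\sqrt\eta.
$$
The claim follows from $W_1(q_K,\pi_K)\ge\pi_K(\varphi)$, since the collapsed cubes are determined by $X_{1:K}$. ∎

It remains to collapse $\Gamma_\theta$ with probability bounded away from zero. Fix $k_0\le K/2$ and consider $k_0<k\le2k_0$. Jensen's inequality on each cube and (14) give
$$
\Pr(\pi_k(\Gamma_\theta)>v)\le v^{-2/d}\,\mathbb E\sum_\Gamma\pi_k(\Gamma)^{1+2/d}\le Cv^{-2/d}k_0/K.
$$
Counting the cubes near $\hat\theta_k$ and using (4) gives, for $t\ge1$,
$$
\Pr(\pi_k(\Gamma_\theta)<v')\le Le^{-t^2/L}+Cv't^d(K/k_0)^{d/2}.
$$
We can therefore make both probabilities at most $0.1$ with $v=C_1(k_0/K)^{d/2}$ and $v'=c_1(k_0/K)^{d/2}$.

Call $\Gamma$ *eligible* at step $k$ if the step is balanced, $\Gamma$ is even, and $\pi_k(\Gamma)\le v$. With probability at least $0.9/3-0.2=0.1$, the cube $\Gamma_\theta$ is eligible and has mass at least $v'$.

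At each step in $(k_0,2k_0]$, with probability $a$, select a cube by drawing a point from $\pi_k$. Collapse it if it is eligible and not yet collapsed. Otherwise update exactly. By Lemma 2, the update error satisfies
$$
\varepsilon^r\le a(3v)^{r/p}.
$$

Let $\mathcal N$ count the steps at which $\Gamma_\theta$ is selected and eligible. If $\mathcal N>0$, this cube is collapsed. Given $\theta$ and the observations, but not the seeds, $\mathcal N$ is a sum of independent Bernoulli variables with means $h_k$. The second moment inequality gives
$$
\Pr(\mathcal N>0)\ge\frac{(\mathbb E\mathcal N)^2}{\mathbb E\mathcal N+\sum_{k\ne l}\mathbb Eh_kh_l}. \tag{15}
$$
Here $h_k\le av$ and $\mathbb Eh_k\ge av'/10$. Hence (15) is bounded away from zero whenever $ak_0(k_0/K)^{d/2}$ stays between two positive constants.

Two choices have this property, for any small constant $c'>0$:

* Take $k_0=\lfloor K/2\rfloor$ and $a=c'/K$. Then $\varepsilon^r\le Cc'/K$.
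* Take $k_0=\lfloor c'K^{d/(d+2)}\rfloor$ and $a=1$. Then $\varepsilon^p\le C(c')^{d/2}K^{-d/(d+2)}$.

Use the first when $r/p<1+2/d$ and the second when $r/p>1+2/d$. For small enough $c'$, we have $\varepsilon\le c_0\varepsilon_K^*$. Lemma 2 with a small fixed $\eta$ completes the proof of (12). ∎

### B.4 Proof of Theorem 2(c)

The Gaussian model satisfies (A1)–(A3), so only the second part of (12) remains. We collapse cubes in the tails of the posterior, where collapses are cheaper, over many time scales.

Here $\pi_k=N(\mu_k,\sigma_k^2I_d)$ with $\sigma_k^2=K/(k+1/B)$. The vectors $Z_k=(\theta-\mu_k)/\sigma_k$ are jointly Gaussian and individually standard. For $k<l$, their cross-covariance is $e^{-t_{kl}/2}I_d$, where
$$
t_{kl}=\log\frac{l+1/B}{k+1/B}.
$$

Let $R$ be the largest solution of $e^{R^2/2}=R^d\log K$, so that $R^2\sim2\log\log K$. For a standard Gaussian vector $Z$, put
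$$
g_0=\Pr(|Z|\ge R),\qquad g=\Pr(|Z|\ge R-1/R).
$$
Both numbers, as well as $\Pr(R\le|Z|\le R+1/R)$, are of order $R^{d-2}e^{-R^2/2}=1/(R^2\log K)$.

Fix $d/(d+2)<\beta<\beta'<1$. For $K^\beta\le k\le K^{\beta'}$, put
$$
v_k=\sigma_k^{-d}e^{-R^2/2},\qquad a_k=\frac{c'}{kv_k\log K}.
$$
Uniformly over this window, $a_k\to0$ and $\sigma_k/R\to\infty$. In particular, every step in the window is balanced for large $K$.

With probability $a_k$, select a cube by drawing a point from $\pi_k$ conditioned on $E_k=\{\vartheta:|\vartheta-\mu_k|\ge R\sigma_k\}$. Collapse it if it is even and not yet collapsed.

**Update error.** A cube meeting $E_k$ lies outside the ball of radius $(R-1/R)\sigma_k$ around $\mu_k$, so its mass is at most $Cv_k$. Lemma 2 and $r/p=1+2/d$ give
$$
\varepsilon_k^r\le Ca_kv_k^{1+2/d}\le\frac{Cc'}{KR^2(\log K)^{1+2/d}}\le Cc'(\varepsilon_K^*)^r.
$$
Fix $c'$ so that $\varepsilon_k\le c_0\varepsilon_K^*$. From now on, constants may depend on $c'$.

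**First moment.** Let $\mathcal N$ count the steps at which $\Gamma_\theta$ is selected and even. Then (15) holds with
$$
h_k=\frac{a_k}{g_0}\,\pi_k(\Gamma_\theta\cap E_k)\,\mathbf 1\{\Gamma_\theta\text{ even}\}\le\frac{CR^2}{k}\mathbf 1\{|Z_k|\ge R-1/R\}.
$$
The shell $R\le|\vartheta-\mu_k|/\sigma_k\le R+1/R$ has diverging thickness, and the posterior density on it is of order $v_k$. The even cubes inside it therefore each have mass at least $cv_k$, and together have mass at least $cg_0$. Hence $\mathbb Eh_k\ge ca_kv_k\ge c/(k\log K)$. Summing over the window gives $\mathbb E\mathcal N\ge c$.

**Second moment.** Gaussian hypercontractivity (Nelson, 1973) implies that standard, jointly Gaussian vectors with cross-covariance $\varrho I_d$, $0\le\varrho\le1$, satisfy
$$
\Pr(Z\in S,Z'\in S)\le\Pr(Z\in S)^{2/(1+\varrho)}
$$
for every Borel set $S$. Thus, for $k<l$,
$$
\mathbb Eh_kh_l\le\frac{CR^4}{kl}\,g^{1+\tanh(t_{kl}/4)}.
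$$
Since $t_{kl}-t_{k,l-1}\ge1/(2l)$,
$$
\sum_{l>k}\frac1l\,g^{\tanh(t_{kl}/4)}\le2\int_0^{\log K}g^{\tanh(t/4)}\,dt.
$$
Put $\omega=\log(1/g)$, which is of order $R^2$. The integrand is at most $e^{-\omega t/5}$ on $[0,1]$ and at most $e^{-\omega/5}$ on $[1,2\log\omega]$. Beyond that it is at most $e^2g$, because $\tanh(t/4)\ge1-2e^{-t/2}$.

The integral is therefore at most $C/\omega+e^2g\log K\le C/R^2$. Consequently,
$$
\sum_{k\ne l}\mathbb Eh_kh_l\le CR^4\cdot g\log K\cdot R^{-2}\le C.
$$
Inequality (15) and Lemma 2 finish the proof. ∎

## Appendix C. Proof of Proposition 1

Write $q=q_{k-1}$, $G_i=G(\cdot\mid X^{(i)})$ and $b^{(i)}=b_k(\cdot\mid X^{(i)})$. The feasible set of (2) is nonempty and weakly compact, since its constraint implies $g_i\le Mq$. The objective is lower semicontinuous. A minimizer therefore exists and can be chosen measurably (Brown and Purves, 1973).

In Definition 2, the observed batch is averaged under $m_k$. Under that law, its position after shuffling is uniform and independent of $G$ and the shuffled batches. The expected output is then the expectation of $M^{-1}\sum_ig_i$, which equals $q$. This proves calibration.

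For the same reason, the update error equals $\rho(g,b)$, where
$$
\rho(\mu,\nu)=\Big[E\,\frac1M\sum_{i=1}^M\mathsf d^r(\mu_i,\nu_i)\Big]^{1/r}
$$
and $E$ averages over training and the $M$ batches. By hypothesis, $\rho(G,b)\le\varepsilon$.

Set $\hat b=M^{-1}\sum_ib^{(i)}$ and $\tau_M=E\|\hat b-q\|_1$. The densities $db^{(i)}/dq$ are iid with mean one. The law of large numbers in $L^1(q)$ gives $\tau_M\to0$, and Cauchy–Schwarz gives the stated $\chi^2$ bound.

Apply to each $b^{(i)}$ the kernel of a maximal coupling from $\hat b$ to $q$, and call the result $b_i'$. These measures are feasible for (2), and
$$
\frac1M\sum_id_{TV}(b_i',b^{(i)})\le d_{TV}(\hat b,q).
$$
For either choice of distance, $\mathsf d^r\le2d_{TV}$. Hence $\rho(b',b)\le\tau_M^{1/r}$. Minimality of $g$ and the triangle inequality give
$$
\rho(g,b)\le\rho(g,G)+\varepsilon\le\rho(b',G)+\varepsilon\le2\varepsilon+\tau_M^{1/r}.\qquad∎
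$$
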